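# The Running Time of Monte Carlo with User-Specified Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimate $\hat a$ of $a>0$ has user-specified relative error (USRE) when the distribution of $\hat a/a$ is the same on every instance of the problem. This work studies what that property costs for general problems. Any randomized approximation scheme whose coarsest logarithmic error has exponential tails can be converted, as a black box, into an estimate with $\ln(\hat a/a)$ distributed exactly as $sZ$. Here $0<s\le 1$, and $Z$ has any chosen density with a Lipschitz logarithm. On average the conversion calls the scheme $O(\varepsilon/s)$ times at each dyadic accuracy $\varepsilon$, and for Laplace $Z$ this order is optimal. For iid data there is a converse that holds problem by problem. If $\ln a$ has a known bounded range and $0<\gamma<1/2$, then a USRE estimate whose sample size has tail $O(t^{-\gamma})$ exists if and only if $a$ can be estimated at rate $n^{-\gamma}$. In this regime the best tail for the running time of an exact estimate is therefore the minimax rate. Finally, when such a scheme has polynomial cost, any estimate whose error has a uniform limit law can be made USRE with extra work that is negligible in probability.

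## 1 Introduction

A Monte Carlo problem is a collection of instances, each with an unknown target $a>0$. For example, an instance might be a distribution that can be sampled, with $a$ its mean. Two kinds of guarantee can be asked of a positive estimate $\hat a$.

**Definition 1.** The estimate is an *$(\varepsilon,\delta)$-randomized approximation scheme*, or *$(\varepsilon,\delta)$-ras*, if $\mathbb P(|\hat a/a-1|>\varepsilon)\le\delta$ on every instance.

**Definition 2.** The estimate has *user-specified relative error* (USRE) if $\hat a/a$ has the same known distribution on every instance.

The second definition is due to Feng, Huber and Ruan [8]. It gives exact confidence intervals at all levels at once, and the output carries no information about the instance other than $a$.

*Example 1.* From iid $\mathsf{Bern}(a)$ data, the Gamma Bernoulli Approximation Scheme (GBAS) [12] builds a gamma random variable with shape $k$ and rate $a$, using $k/a$ samples on average. Its reciprocal is USRE. Related constructions handle Poisson [13] and discrete uniform [8] data. Each rests on an identity that turns the data into a scale family.

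*Example 2.* Let $a$ be the mean of unbounded data with a known second moment bound, or the value of a Hölder density at a point, or a partition function approximated with Markov chains. Under standard assumptions each has an $(\varepsilon,\delta)$-ras. None comes with an identity of the kind used in Example 1.

This raises a general question. Given what it costs to meet Definition 1, what does it cost to meet Definition 2?

*Remark 1.* Throughout, $\theta=\ln a$ and $\hat\theta=\ln\hat a$. Algorithms may use independent uniform random variables and exact real arithmetic, and must halt with probability 1. The running time $T$ counts only the samples drawn, or the time spent inside the given subroutines. The letter $K$ denotes a constant that may change from line to line.

### 1.1 Exact output from inexact input

Using sequential sampling to free an error distribution from unknown parameters goes back to Stein [20]. The closest general theory is that of Bernoulli factories, which turn $\mathsf{Bern}(p)$ draws into a $\mathsf{Bern}(f(p))$ draw. Keane and O'Brien [15] found when this is possible. Nacu and Peres [18] and Holtz, Nazarov and Peres [11] tied the tail of the running time to the smoothness of $f$. Taylor [22] characterized the attainable power-law tails for dice by polynomial approximation. These results concern data with finitely many values.

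For other inputs, Łatuszyński et al. [16] obtain an exact coin from upper and lower estimates that are monotone, either surely or as reverse time martingales. The randomized telescoping sums of McLeish [17] and Rhee and Glynn [19] make the mean of an estimate exact, but not its distribution. Approximations whose distribution depends only on the true value also arise in cryptography, where they are called functionally private [7]. Blocki et al. [5] transform approximation schemes as black boxes, with the aim of making output distributions close on neighboring inputs.

A ras supplies much less structure than [16] requires. With probability $\delta$ its output is arbitrary, and the user cannot tell when this has happened. Repetition makes $\delta$ small but never zero. The main step below is to cancel these failures exactly, at constant expected cost.

### 1.2 Main results

**Definition 3.** A *scheme* is a sequence of estimates $A_0,A_1,\ldots$ of $\theta$, each of which can be called repeatedly with independent results, such that on every instance

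$$\mathbb P(|A_j-\theta|>2^{-j})\le 1/16\quad\text{for all } j\ge0, \tag{1}$$

$$\mathbb P(|A_0-\theta|>x)\le 16^{-x}\quad\text{for all } x\ge1. \tag{2}$$

Write $C_j$ for the expected cost of a call to $A_j$. It may depend on the instance.

The logarithm of a $(2^{-j-1},1/16)$-ras satisfies (1). If $\theta$ lies in a known interval of length $\ell$, then (2) is obtained by taking the median of $\lceil4\ell\rceil$ calls and projecting onto that interval.

The user chooses a scale $s\in(0,1]$ and a positive density $g$ with

$$|\ln g(x)-\ln g(x')|\le L\,\omega(|x-x'|), \tag{3}$$

where $L\ge1$ and either $\omega(x)=x$ or $\omega(x)=\ln(1+x)$. The first choice covers the logistic density and the Laplace density $e^{-|x|}/2$. The second covers Student's $t$. Normal densities do not satisfy (3).

**Theorem 1.** *Let $g$ satisfy (3) and let $0<s\le1$. There is an algorithm that, given any scheme, returns $\hat a$ such that $s^{-1}\ln(\hat a/a)$ has density exactly $g$. For each $j\ge0$, the expected number of calls to $A_j$ is at most*

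$$K\,\omega(2^{-j}/s)\le K\,2^{-j}/s,$$

*where $K$ depends only on $L$. Consequently, for every $t>0$,*

$$t\,\mathbb P(T\ge t)\le\mathbb E[\min(T,t)]\le K\sum_{j\ge0}\omega(2^{-j}/s)\min(C_j,t). \tag{4}$$

Condition (2) cannot be avoided here, because for Laplace $g$ and $s\le1/3$ the output itself satisfies (2). Summing the series in (4) gives the following.

**Corollary 1.** *Suppose $C_j\le C2^{cj}$ for all $j$. With $K$ depending only on $L$ and $c$:*

1. *If $c>1$, then $\mathbb P(T\ge u\,Cs^{-c})\le Ku^{-1/c}$ for all $u>0$.*
2. *If $0<c<1$ and $\omega(x)=\ln(1+x)$, then $\mathbb E[T]\le KCs^{-c}$.*

So a typical run costs a constant multiple of one ras of the same accuracy. When $c>1$ the price of exactness is a heavy tail, and no black box method avoids it.

**Theorem 2.** *Fix $g$ and $s$. Suppose an algorithm sees only the values returned by its calls, and makes $s^{-1}\ln(\hat a/a)$ have density $g$ for every $\theta$ and every scheme. Run it with $\theta=0$ on the scheme that always returns $0$, and let $N_j$ be the number of calls to $A_{j+1},A_{j+2},\ldots$. Then*

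$$\mathbb P(N_j\ge1)\ge\int_{-2^{-j}/s}^0 g(x)\,\mathrm dx .$$

*If $g$ is the Laplace density, then also $\mathbb E[N_j]\ge 2^{-j}/(6s)$.*

Suppose a call to $A_j$ costs $2^{cj}$ and $g$ satisfies (3). Theorem 2 then shows that the tail in Corollary 1 has the right order, and that $\mathbb E[T]=\infty$ for $c\ge1$. The exponent $c=1$, which is that of the German tank problem in [8], is thus the threshold for black box conversion in finite expected time.

A black box bound leaves open that a particular problem has a faster exact method, as in Example 1. For iid data the next theorem rules this out whenever the estimation rate is regular and polynomially slower than $n^{-1/2}$.

Let the instances form any family $\mathcal P$ of distributions on any measurable space, and let $T$ count iid samples. Define the *minimax rate* $R(n)$ as the infimum of those $\varepsilon$ for which some estimate based on $n$ samples has $\mathbb P(|\hat\theta-\theta|>\varepsilon)\le1/16$ throughout $\mathcal P$.

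**Theorem 3.** *Suppose $\theta$ is bounded on $\mathcal P$. Let $r$ be a positive nonincreasing function on $[1,\infty)$ that tends to $0$, with $t^\gamma r(t)$ nondecreasing for some $\gamma<1/2$. The following are equivalent.*

1. *$R(n)=O(r(n))$.*
2. *Some USRE estimate, with any error distribution at all, has $\sup_{\mathcal P}\mathbb P(T\ge t)=O(r(t))$.*
3. *For every $g$ satisfying (3) there is a $K$ such that, for every $s\in(0,1]$, some estimate has $s^{-1}\ln(\hat a/a)$ with density $g$ and $\sup_{\mathcal P}\mathbb P(T\ge t)\le K\,r(t)/s$ for all $t\ge1$.*

No convexity, smoothness or domination is assumed. The number $1/2$ cannot be raised: for Bernoulli data with $a\in[1/4,3/4]$, GBAS has exponential tails while $R(n)$ has order $n^{-1/2}$.

The last result concerns the constant factor in a typical run. When the error of an estimate has a uniform limit law, that factor can be taken to be one.

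**Theorem 4.** *Suppose there is a scheme with $C_j\le C2^{cj}$, where $c>0$ is fixed and $C$ may depend on the instance. Let $B_s$ be estimates of $\theta$ such that the law of $(B_s-\theta)/s$ converges as $s\to0$ to a fixed law $\nu$, in the bounded Lipschitz metric and uniformly over instances. Then there are USRE estimates $\hat a_s$, which run $B_s$ once and then spend a further time $T'_s$, such that*

$$\frac{\ln\hat a_s-B_s}{s}\to0\quad\text{and}\quad\frac{T'_s}{Cs^{-c}}\to0$$

*in probability, uniformly over instances.*

The constants in these results are large, and no attempt is made to optimize them. Section 2 constructs the conversion and proves Theorems 1, 2 and 4. Section 3 turns running time bounds into error bounds and proves Theorem 3. Section 4 gives applications.

## 2 Exact error from an approximation scheme

Expected numbers of calls multiply under composition. If a subroutine makes at most $m$ calls on average whatever its input, and is invoked $N$ times with fresh randomness, then the expected total is at most $m\,\mathbb E[N]$. This form of Wald's identity is used without further comment.

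One outside result is needed. By Theorem 8 of [11] with $\alpha=5/2$, if $f:[0,1]\to(0,1)$ is smooth, then a $\mathsf{Bern}(f(p))$ draw can be made from $N$ draws of $\mathsf{Bern}(p)$, where $\mathbb P(N>k)=O(k^{-5/4})$ uniformly in $p\in[0,1]$. In particular $\mathbb E[N]$ is bounded.

**Lemma 1.** *Let $I\subseteq[b_0,b_1]$ be a closed interval and let $F:I\to(0,1)$ be smooth. Given iid draws of a random variable with values in $[b_0,b_1]$ and mean $v\in I$, a $\mathsf{Bern}(F(v))$ draw can be generated. The expected number of draws is bounded in terms of $F$, $b_0$ and $b_1$.*

*Proof.* Extend $F$ to a smooth map from $[b_0,b_1]$ to $(0,1)$. Comparing each draw with a uniform on $[b_0,b_1]$ gives a Bernoulli variable with mean $(v-b_0)/(b_1-b_0)$. Now apply the result just quoted. □

### 2.1 Cancelling the failures

This subsection uses (1) but not (2). In general no test can certify that a number $x$ is close to $\theta$. However, a test that may give negative answers can be exactly right on average.

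**Lemma 2.** *For any real $x$ and any $j$, at most $K$ expected calls to $A_j$ produce $W_j(x)\in\{-1/2,3/2\}$ whose mean $\chi_j(x)$ lies in $[0,1]$ and satisfies*

$$\chi_j(x)=1\ \text{ if } |x-\theta|\le2^{-j},\qquad \chi_j(x)=0\ \text{ if }|x-\theta|>3\cdot2^{-j}.$$

*Proof.* Let $p(x)=\mathbb P(|A_j-x|\le2\cdot2^{-j})$. One call gives a $\mathsf{Bern}(p(x))$ draw. By (1), $p(x)\ge15/16$ in the first case and $p(x)\le1/16$ in the second.

Fix a smooth $\psi:[0,1]\to[0,1]$ that is $0$ on $[0,1/16]$ and $1$ on $[15/16,1]$. Use Lemma 1 to draw a Bernoulli variable with mean $(1+2\psi(p(x)))/4$, double it, and subtract $1/2$. The result has mean $\psi(p(x))$. □

With these weights, the terms of a randomized telescoping sum [17, 19] can be truncated without changing their means. The result is an unbiased estimate that is surely bounded.

**Lemma 3.** *Let $n\ge0$ be an integer, and let $h:\mathbb R\to[-1,1]$ satisfy $|h(x)-h(x')|\le2^n|x-x'|$. A random variable $V$ can be generated with $|V|\le162$ and $\mathbb E[V]=h(\theta)$. For each $i\ge0$ it uses at most $K2^{-i}$ expected calls to $A_{n+i}$, and it makes no other calls. Here $K$ is absolute.*

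*Proof.* Fix $j$ and let $z_j=\mathbb E[\chi_j(A_j)]$. By (1), $z_j\in[15/16,1]$. Since $W_j(A_j)$ has mean $z_j$, Lemma 1 with $F(z)=1/(2z)$ gives, after doubling, a variable $W'_j\in\{0,2\}$ with mean $1/z_j$.

Let $X_j$ be a fresh call to $A_j$, and set $U_j=W_j(X_j)W'_j$. Then $|U_j|\le3$, and for every bounded measurable $f$,

$$\mathbb E[U_jf(X_j)]=\int f\,\mathrm d\mu_j,\qquad\text{where }\ \mu_j(\mathrm dx)=\frac{\chi_j(x)}{z_j}\,\mathbb P(A_j\in\mathrm dx).$$

By Lemma 2, $\mu_j$ is a probability measure supported within $3\cdot2^{-j}$ of $\theta$. The pair $(X_j,U_j)$ takes at most $K$ expected calls to $A_j$.

Set $D_0=U_nh(X_n)$. For $i\ge1$, using independent pairs, set

$$D_i=U_{n+i}\,U_{n+i-1}\,\big[h(X_{n+i})-h(X_{n+i-1})\big]_i,$$

where $[\cdot]_i$ denotes projection onto $[-9\cdot2^{-i},9\cdot2^{-i}]$. Points in the supports of $\mu_{n+i}$ and $\mu_{n+i-1}$ are at most $9\cdot2^{-n-i}$ apart, so the projection does nothing there. Hence

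$$\mathbb E[D_i]=\int h\,\mathrm d\mu_{n+i}-\int h\,\mathrm d\mu_{n+i-1},$$

and $\sum_{i\ge0}\mathbb E[D_i]=h(\theta)$.

Choose $i\ge0$ with probability $2^{-i-1}$ and return $V=2^{i+1}D_i$. Since $|D_i|\le81\cdot2^{-i}$, we have $|V|\le162$. Calls to $A_{n+i}$ occur only when the index chosen is $i$ or $i+1$. □

**Corollary 2.** *Let $u$ be an unknown number in a known closed subinterval of $(0,1)$, with estimates $A_j$ that satisfy (1) with $u$ in place of $\theta$. Then a $\mathsf{Bern}(u)$ draw can be generated using at most $K2^{-j}$ expected calls to $A_j$, where $K$ depends only on the subinterval.*

*Proof.* Apply Lemma 3 with $n=0$ and $h$ the projection onto $[0,1]$. Then apply Lemma 1 with $F(v)=v$. □

The acceptance probabilities needed below can be arbitrarily small, so Corollary 2 is not enough. The next lemma removes signs at a cost that does not depend on the size of the mean. Its inner step is a Bernoulli race [6].

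**Lemma 4.** *Let $S\in[-1,1]$ satisfy $0<\mathbb E|S|\le M\,\mathbb E[S]$ for a known $M$. From iid draws of $S$, a $\mathsf{Bern}(\mathbb E[S]/2)$ draw can be generated. The expected number of draws is bounded in terms of $M$.*

*Proof.* Say that a draw of $S$ is kept if an independent uniform on $[0,1]$ falls below $|S|$. This has probability $m=\mathbb E|S|$. A kept draw is negative with probability $b=\mathbb E[S^-]/m$, and

$$\frac12-b=\frac{\mathbb E[S]}{2m}\in\left[\frac1{2M},\frac12\right].$$

Make one draw, and return $0$ if it is not kept. Otherwise return a $\mathsf{Bern}(1/2-b)$ draw, made by Lemma 1 from the signs of further kept draws. The output has mean $\mathbb E[S]/2$. Each kept draw takes $1/m$ draws on average, so the expected total is at most $1+m\cdot K/m$. □

### 2.2 The algorithm

Both choices of $\omega$ are increasing and subadditive, and satisfy $\ln(1+x)\le\omega(x)\le x$. Let $n\ge0$ be the integer with $2^{-n}\le s<2^{1-n}$. In this subsection $K$ depends only on $L$.

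The first step is a preliminary estimate with light tails. It uses the median trick [14], with more repetitions at coarser levels, as in phase estimation [10].

**Lemma 5.** *There is an estimate $G$, using at most $K\omega(2^{-j}/s)$ calls to $A_j$ for $0\le j\le n$ and no others, such that*

$$\mathbb P(|G-\theta|\le2^{-n})\ge\tfrac12,\qquad\mathbb E\big[e^{2L\omega(|G-\theta|/s)}\big]\le e^{2L}+1.$$

*Proof.* Let $w_j=\omega(2^{n-j})$, so that $\ln2\le w_j\le2\omega(2^{-j}/s)$. Let $M_j$ be a median of $m_j=\lceil21Lw_j\rceil$ calls to $A_j$.

If each of $m$ independent calls misses an interval with probability at most $p$, then their median misses it with probability at most $2^mp^{m/2}$. Hence, for integers $k\ge1$,

$$\mathbb P(|M_j-\theta|>2^{-j})\le2^{-m_j}\le e^{-14Lw_j},\qquad\mathbb P(|M_0-\theta|>k)\le e^{-14Lkw_0}.$$

Put $G_0=M_0$. For $j\ge1$ let $G_j$ be the projection of $M_j$ onto $[G_{j-1}-2^{1-j},G_{j-1}+2^{1-j}]$, and let $G=G_n$.

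Say that level $j$ fails if $|M_j-\theta|>2^{-j}$. Projection onto an interval containing $\theta$ cannot increase the distance to $\theta$. So by induction, $|G_j-\theta|\le2^{-j}$ if none of the levels $0,\ldots,j$ fails. Moreover,

$$\sum_{j=0}^ne^{-2Lw_j}\le\sum_{i\ge0}(1+2^i)^{-2}<\frac12 .$$

This proves the first claim. For the second, split the expectation into three cases.

If no level fails, the contribution is at most $e^{2L}$.

If the first failure is at $j\ge1$, then $|G-\theta|\le2^{1-j}+\sum_{i\ge j}2^{1-i}=6\cdot2^{-j}$, so $\omega(|G-\theta|/s)\le6w_j$. These cases contribute at most $\sum_je^{-14Lw_j}e^{12Lw_j}<1/2$.

If $k<|M_0-\theta|\le k+1$ with $k\ge1$, then $|G-\theta|\le k+3\le6k$, so $\omega(|G-\theta|/s)\le6kw_0$. These cases contribute at most $\sum_{k\ge1}e^{-2Lkw_0}\le1/3$. □

The algorithm is acceptance rejection. One round runs as follows.

1. Draw $G$ from Lemma 5, draw $Z$ from $g$, and set $Y=G+sZ$.
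2. Form the function
$$\varphi(x)=\frac{g((Y-x)/s)}{g((Y-G)/s)}\,e^{-L\omega(|G-x|/s)}.$$
3. With probability $\kappa\,\varphi(\theta)$, return $\hat a=e^Y$. Otherwise start a new round.

By (3) and subadditivity,

$$0<\varphi\le1,\qquad|\ln\varphi(x)-\ln\varphi(x')|\le2L\,\omega(|x-x'|/s). \tag{5}$$

The function $\varphi$ is known, but $\theta$ is not. The next lemma carries out step 3.

**Lemma 6.** *There is a number $\kappa\ge1/K$, which may depend on the instance but not on $\varphi$, such that a $\mathsf{Bern}(\kappa\varphi(\theta))$ draw can be generated for any $\varphi$ satisfying (5). For each $j$ it uses at most $K\omega(2^{-j}/s)$ expected calls to $A_j$.*

*Proof.* Draw a fresh copy $G'$ of the estimate in Lemma 5, and let

$$h(x)=\frac1{2L}\min\left\{1,\frac{\varphi(x)}{e^{6L}\varphi(G')}\right\}.$$

By (5), $h$ is Lipschitz with constant $1/s\le2^n$. Given $G'$, independently generate $W_n(G')$ from Lemma 2 and $V$ from Lemma 3. Set

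$$S=\varphi(G')\,W_n(G')\,V/243 .$$

Then $|S|\le\varphi(G')\le1$, and $\mathbb E[S\mid G']=\varphi(G')\chi_n(G')h(\theta)/243$.

If $\chi_n(G')\ne0$, then $|G'-\theta|\le3s$, and (5) gives $\varphi(\theta)\le e^{6L}\varphi(G')$. So the minimum defining $h(\theta)$ equals its second argument whenever it matters. Therefore

$$\mathbb E[S]=2\kappa\,\varphi(\theta),\qquad\text{where }\ \kappa=\frac{\mathbb E[\chi_n(G')]}{972\,Le^{6L}}.$$

Lemmas 2 and 5 give $\mathbb E[\chi_n(G')]\ge1/2$, so $\kappa\ge1/K$. Also, by (5) and Lemma 5,

$$\mathbb E|S|\le\mathbb E[\varphi(G')]\le(e^{2L}+1)\,\varphi(\theta)\le K\,\mathbb E[S].$$

Lemma 4 now gives the coin from at most $K$ expected draws of $S$.

Apart from computing $G'$, a draw of $S$ makes at most $K2^{n-j}$ expected calls to $A_j$ for each $j\ge n$. For these $j$ we have $2^{n-j}\le4\,\omega(2^{-j}/s)$, which completes the count. □

*Proof of Theorem 1.* The probability that a round has $G\in\mathrm dx$ and $Y\in\mathrm dy$, and accepts, is

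$$\mathbb P(G\in\mathrm dx)\;\kappa\,e^{-L\omega(|x-\theta|/s)}\;\cdot\;s^{-1}g((y-\theta)/s)\,\mathrm dy.$$

This is a product, so given acceptance $(Y-\theta)/s$ has density $g$. By Lemma 5 a round accepts with probability at least $\kappa e^{-L}/2$. Hence there are at most $K$ rounds on average, and Lemmas 5 and 6 give the bound on calls.

For (4), note that $\min(T,t)$ is at most the sum over all calls of $\min(\text{cost of the call},t)$. For a call to $A_j$ this term has mean at most $\min(C_j,t)$. □

### 2.3 The lower bound

*Proof of Theorem 2.* Build a second scheme, for the value $\theta=2^{-j}$. For $i\le j$, let $A_i$ return $0$. For $i>j$, let $A_i$ return $0$ with probability $1/16$ and $2^{-j}$ otherwise. This satisfies (1) and (2).

Run the algorithm on both schemes with the same internal randomness. Given the first run, the second is identical with probability at least $16^{-N_j}$. Let $H$ be the distribution function of $g$, and let $\rho=2^{-j}/s$. The second run has $\hat\theta\le0$ with probability $H(-\rho)$. So, with the expectation taken over the first run,

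$$H(-\rho)\ge\mathbb E\big[16^{-N_j}\,\mathbb 1(\hat\theta\le0)\big].$$

The right side is at least $H(0)-\mathbb P(N_j\ge1)$, which is the first claim.

By Jensen's inequality conditional on $\{\hat\theta\le0\}$, the right side is also at least $H(0)\,16^{-\mathbb E[N_j]/H(0)}$. For the Laplace density $H(0)=1/2$ and $H(-\rho)=e^{-\rho}/2$. Hence $\mathbb E[N_j]\ge\rho/(2\ln16)\ge\rho/6$. □

### 2.4 Making a limit law exact

The idea is to return a slightly smoothed copy of $B_s$ most of the time, and to use the slower exact methods above only for the mass that is left over.

*Proof of Theorem 4.* Fix $\eta\in(0,1/5)$. For all $s$ below a threshold that does not depend on the instance, we build a USRE estimate such that, with probability at least $1-5\eta$,

$$|\ln\hat a_s-B_s|\le\eta s\quad\text{and}\quad T'_s\le\eta\,Cs^{-c}.$$

The theorem follows by letting $\eta$ decrease slowly enough with $s$, and using Theorem 1 for the remaining large values of $s$.

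Apply Lemma 5 with $\omega(x)=\ln(1+x)$, $L=2$, and scale $Ms$ in place of $s$. This gives $G$ with

$$\mathbb E\big[(1+|G-\theta|/(Ms))^4\big]\le e^4+1, \tag{6}$$

at expected cost at most $KC(Ms)^{-c}$, where $K$ depends only on $c$. Fix $M\ge1$ so that this cost is at most $\eta^2Cs^{-c}$. Next fix $D$ so that the event $\mathcal E=\{|B_s-G|\le Ds\}$ has probability at least $1-\eta$ for all small $s$. This is possible by (6) and the uniform convergence.

Let $\lambda$ be the Laplace density with scale $\eta^2$. If $\mathcal E$ occurs, then with probability $1-2\eta$ return $\hat\theta=B_s+sZ$, with $Z$ drawn from $\lambda$. This first branch gives $(\hat\theta-\theta)/s$ the subprobability density

$$k(x)=(1-2\eta)\,\mathbb E\big[\mathbb 1_{\mathcal E}\,\lambda(x-(B_s-\theta)/s)\big].$$

Let $g_0$ be the standard Cauchy density, and put $g=(1-\eta)(\nu*\lambda)+\eta g_0$. The logarithm of $g$ is Lipschitz, and $g$ does not depend on the instance. We claim that for all small $s$,

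$$k\le(1-\eta)\,g. \tag{7}$$

Indeed, $\lambda(x-d)\le K_\eta(1+|x|)^{-4}(1+|d|)^4$, and on $\mathcal E$ we have $|B_s-\theta|/s\le D+|G-\theta|/s$. By (6), $k(x)\le K'(1+|x|)^{-4}$, with $K'$ independent of $s$ and of the instance. So there is an $x_0$ such that $k(x)\le(1-\eta)\eta g_0(x)$ for $|x|\ge x_0$.

Since $\lambda$ is bounded and Lipschitz, we also have $k\le(1-2\eta)(\nu*\lambda)+o(1)$ uniformly. For small $s$ the $o(1)$ term is below $(1-\eta)\eta g_0(x_0)$. As $1-2\eta\le(1-\eta)^2$, this gives (7) for $|x|\le x_0$.

If the first branch does not return, repeat the following until acceptance. Use Theorem 1 to draw $Y$ such that $x=(Y-\theta)/s$ has density $g$, and accept $\hat\theta=Y$ with probability

$$u=\tfrac12\big(1-k(x)/g(x)\big)\in[\eta/2,1/2].$$

To flip this coin, hold $Y$ fixed. The scheme estimates $g(x)$ to any relative error and confidence, because $\ln g$ is Lipschitz. The number $k(x)$ is the mean of $(1-2\eta)\mathbb 1_{\mathcal E}\lambda((Y-B_s)/s)$, which is bounded and can be simulated with fresh copies of $B_s$ and $G$. So a sample average estimates $k(x)$ to within any chosen multiple of the estimate of $g(x)$, at any confidence. Thus $u$ has estimates satisfying (1), and Corollary 2 supplies the coin.

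The second branch is entered with probability $\int(g-k)$ and has output density proportional to $g-k$. The total density is therefore exactly $g$.

The stated bounds hold unless $\mathcal E$ fails, the first branch declines to return, $|Z|>\eta$, or $G$ costs more than $\eta Cs^{-c}$. These events have probabilities at most $\eta$, $2\eta$, $e^{-1/\eta}\le\eta$ and $\eta$. □

## 3 From running times to error bounds

Now suppose that the data are iid, and that a USRE estimate has $\mathbb P(T\ge t)$ of order $t^{-\gamma}$. Locating $\theta$ to accuracy $t^{-\gamma}$ by independent runs, each cut off at time $t$, takes about $t^{2\gamma}$ runs and $t^{1+\gamma}$ samples. Theorem 3 allows only $O(t)$ samples.

The saving comes from letting the runs share data. Two runs rarely read the same sample, and so they are nearly uncorrelated. Benjamini, Schramm and Wilson [2] use a similar comparison of two runs in their work on Boolean functions.

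**Lemma 7.** *Suppose an algorithm reads $T$ iid samples and returns a real number $Y$. Let $q$ be a known positive nonincreasing function with $\mathbb P(T\ge t)\le q(t)$. For $n\ge4$ put*

$$\Delta_n=\frac1{\sqrt n}\sum_{t=1}^n\frac{q(t)}{\sqrt t}.$$

*From $n$ samples one can form a subprobability measure $\hat\mu$ such that, for each Borel set $\Lambda$,*

$$\mathbb P\big(|\hat\mu(\Lambda)-\mathbb P(Y\in\Lambda)|\ge22\Delta_n\big)\le1/32.$$

*Proof.* Take $J$ with $2^{J+2}\le n<2^{J+3}$. Put $q_l=q(2^l)$ and $\Sigma=\sum_{l=0}^J2^{l/2}q_l$. Comparing term $l$ with the terms $2^{l-1}<t\le2^l$ of $\Delta_n$ shows that $\Sigma\le2\sqrt n\,\Delta_n$.

For $0\le l\le J$, form a pool of

$$m_l=\left\lceil\frac{n\,q_l\,2^{-l/2}}{2\Sigma}\right\rceil$$

blocks, each holding $2^l$ fresh samples. This uses at most $n/2+2^{J+1}\le n$ samples.

A *resampled run* picks one block uniformly from each pool, concatenates the blocks in order, and runs the algorithm on the result with fresh internal randomness. It reads from block $l$ exactly when $T\ge2^l$, and it gives no output if $T\ge2^{J+1}$. Let $\xi$ be the indicator that it gives an output in $\Lambda$, and define

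$$\hat\mu(\Lambda)=\mathbb E[\xi\mid\text{pools}].$$

A single resampled run sees iid data. So the bias of $\hat\mu(\Lambda)$ is at most $q_J\le2^{-J/2}\Sigma<6\Delta_n$.

For the variance, take two resampled runs that are independent given the pools, with indicators $\xi$ and $\xi'$. Then $\mathbb E[\hat\mu(\Lambda)^2]=\mathbb E[\xi\xi']$. Let $I_l$ indicate that they pick the same block from pool $l$. The $I_l$ are independent $\mathsf{Bern}(1/m_l)$ variables. The pair of runs can therefore be generated from the $I_l$ and two independent sequences of fresh blocks $(\mathbf X_l)$ and $(\mathbf X''_l)$. The first run uses $\mathbf X_l$. The second uses $\mathbf X_l$ if $I_l=1$, and $\mathbf X''_l$ otherwise.

Let $T$ be the running time of the first run. Change the rule so that the second run uses $\mathbf X_l$ only if both $I_l=1$ and $T\ge2^l$. The event $\{T<2^l\}$ is determined by the earlier blocks and the internal randomness of the first run, and on this event the first run ignores $\mathbf X_l$. Hence $\mathbf X_l$ and $\mathbf X''_l$ may be interchanged on $\{I_l=1,\,T<2^l\}$, and the change leaves the law of $(\xi,\xi')$ unaltered.

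Make a third run, with indicator $\xi''$ and running time $T''$, that uses all the blocks $\mathbf X''_l$ and the internal randomness of the second run. The first run, the third run and the $I_l$ are independent. The second and third runs coincide unless some $l$ has $I_l=1$, $T\ge2^l$ and $T''\ge2^l$. Therefore

$$\mathbb V(\hat\mu(\Lambda))=\mathbb E[\xi\xi']-\mathbb E[\xi\xi'']\le\mathbb P(\xi'\ne\xi'')\le\sum_{l=0}^J\frac{q_l^2}{m_l}\le\frac{2\Sigma^2}n\le8\Delta_n^2.$$

By Chebyshev's inequality, $\hat\mu(\Lambda)$ is $16\Delta_n$ or more from its mean with probability at most $1/32$. □

Next this is applied to the quantiles of a USRE estimate.

**Lemma 8.** *Suppose a USRE estimate has $\mathbb P(T\ge t)\le q(t)$ throughout $\mathcal P$, where $q$ is positive, nonincreasing and tends to $0$. Then $R(n)=O(\Delta_n)$.*

*Proof.* Let $Q(v)=\inf\{x:\mathbb P(\hat\theta-\theta\le x)\ge v\}$. This function is the same on every instance. It is monotone, so it has a finite derivative at some $u\in(0,1)$. Hence there is a $b$ with $|Q(v)-Q(u)|\le b|v-u|$ for all $v$ near $u$. Since $\Delta_n\to0$, this applies to $v=u\pm22\Delta_n$ for large $n$.

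Form $\hat\mu$ from Lemma 7 with $Y=\hat\theta$, and let $\hat y=\inf\{y:\hat\mu((-\infty,y])\ge u\}$, or $\hat y=0$ if this set is empty. Put $y_\pm=\theta+Q(u\pm22\Delta_n)$. Then

$$\mathbb P(\hat\theta\le y_+)\ge u+22\Delta_n,\qquad\mathbb P(\hat\theta<y_-)\le u-22\Delta_n.$$

Apply Lemma 7 to these two half-lines. With probability at least $15/16$, both $\hat\mu((-\infty,y_+])>u$ and $\hat\mu((-\infty,y_-))<u$, so that $y_-\le\hat y\le y_+$. On this event the estimate $\hat y-Q(u)$ is within $22b\Delta_n$ of $\theta$. □

*Proof of Theorem 3.* Statement 3 implies statement 2.

Assume statement 2, and take $q=Kr$ in Lemma 8. For $t\le n$ we have $r(t)\le r(n)(n/t)^\gamma$. Since $\gamma<1/2$,

$$\Delta_n\le K\,r(n)\,n^{\gamma-1/2}\sum_{t=1}^nt^{-\gamma-1/2}=O(r(n)).$$

This is statement 1.

Assume statement 1. Because $\theta$ is bounded, there is a $K_0$ such that for every $n\ge1$, some estimate from $n$ samples has error at most $K_0r(n)$ with probability at least $15/16$. Let $n_j$ be the least $n\ge1$ with $K_0r(n)\le2^{-j}$. The corresponding estimates satisfy (1), and a projected median gives (2). This is a scheme with $C_j\le Kn_j$.

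If $n_j>i\ge1$, then $2^{-j}<K_0r(i)$. So for integer $t\ge1$,

$$\sum_{j\ge0}2^{-j}\min(n_j,t)=\sum_{i=0}^{t-1}\sum_{j\ge0}2^{-j}\,\mathbb 1(n_j>i)\le2+2K_0\sum_{i=1}^{t-1}r(i)\le K\,t\,r(t).$$

The last step uses $r(i)\le r(t)\sqrt{t/i}$ and $t\,r(t)\ge r(1)$. Now (4) gives $\mathbb P(T\ge t)\le Kr(t)/s$. Other values of $t$ follow by rounding up, and this is statement 3. □

## 4 Applications

In each example below, $g$ is any density satisfying (3).

### 4.1 Means of unbounded data

Let $\mathcal P$ consist of the distributions on $[0,\infty)$ with mean $a\ge1$ and second moment at most $4$. Then $a\in[1,2]$, and Chebyshev's inequality gives a scheme with $C_j\le K4^j$. By Corollary 1 there is a USRE estimate with

$$\mathbb P(T\ge t)\le\frac K{s\sqrt t}.$$

This is the boundary case of Theorem 3, but a direct argument shows that the exponent is optimal. Take any USRE estimate, and let $T$ be its running time on data that always equal $1$. Now change each sample independently to $\sqrt t$ with probability $1/t$. The new distribution is in $\mathcal P$, and $\theta$ has moved by an amount $d\sim t^{-1/2}$. The two runs differ with probability at most $\mathbb E[\min(T,t)]/t$.

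On the other hand, the two laws of $\hat\theta$ are translates by $d$. Any fixed law gives mass at least a constant times $d$ to some interval of length $d\le1$, so the two distribution functions differ by that much at some point. Hence $\mathbb E[\min(T,t)]$ is at least a constant times $\sqrt t$. Every USRE estimate for this family therefore has infinite expected running time on constant data.

A typical run can still be fully efficient. Restrict $\mathcal P$ to distributions with a known bound on the third moment and a known positive lower bound on the variance $\sigma^2$. Use $\lceil1/s\rceil$ samples to form an estimate $\hat v$ of $\sigma^2/a^2$. Let $B_s$ be the logarithm of the average of $\lfloor\hat v/s^2\rfloor+1$ new samples, with the average raised to $1/2$ if it is smaller. By the Berry–Esseen theorem, Theorem 4 applies with $\nu$ standard normal. The resulting estimate is exactly USRE, its error is asymptotically normal with standard deviation $s$, and in probability it uses

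$$(1+o(1))\,\frac{\sigma^2}{a^2s^2}$$

samples. This is the number that the CLT suggests.

### 4.2 Functionals of a density

Let $\mathcal P$ consist of the densities $f$ on $[0,1]$ with $1/2\le f\le2$ and $|f(x)-f(y)|\le|x-y|^\beta$, where $0<\beta\le1$. The minimax rate has order $n^{-\gamma}$ in the following two cases.

| Target $a$ | Exponent $\gamma$ | Source |
|---|---|---|
| $f(1/2)$ | $\beta/(2\beta+1)$ | [21] |
| $\int f^2$, for $\beta<1/4$ | $4\beta/(4\beta+1)$ | [3, 4] |

In both cases $\gamma<1/2$. Theorem 3 gives a USRE estimate with $\mathbb P(T\ge t)=O(t^{-\gamma})$ uniformly over $\mathcal P$. A uniform tail of $o(t^{-\gamma})$ would make $\Delta_n=o(n^{-\gamma})$, so by Lemma 8 no USRE estimate has one.

### 4.3 Volumes and partition functions

A higher dimensional German tank problem asks for the volume $a$ of an unknown convex body in $\mathbb R^d$, $d\ge2$, given uniform samples from it. The convex hull of $n$ samples misses an expected fraction $O(n^{-2/(d+1)})$ of the body [1]. Estimating this fraction from $n$ more samples gives relative error $O(n^{-(d+3)/(2d+2)})$, which is the minimax rate [9].

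For (2), take the simplex spanned by $d+1$ samples, and divide its volume by the GBAS estimate of the probability of hitting it. This estimate divided by $a$ is gamma distributed, and (2) holds once the shape is a large enough constant. By Corollary 1, the volume has a USRE estimate whose sample size, at any fixed probability, has the minimax order $s^{-(2d+2)/(d+3)}$.

Theorem 1 does not need iid data. Suppose an integral or partition function, on inputs of size $m$, has an $(\varepsilon,1/16)$-ras running in time $\mathrm{poly}(m)\,\varepsilon^{-c}$ with $c>1$, and suppose $|\ln a|\le\mathrm{poly}(m)$. Then it has a USRE estimate that, with probability at least $1-\eta$, spends time at most $\mathrm{poly}(m)(s\eta)^{-c}$ inside the ras. The exact intervals for integrals in [8] assume exact samples. Here the ras may use Markov chains that never reach stationarity.

### 4.4 Bernoulli factories for general data

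The same two tools determine the tails of Bernoulli factories on any sample space, for exponents below $1/2$.

**Corollary 3.** *Let $f$ map $\mathcal P$ into a closed subinterval of $(0,1)$, and let $r$ be as in Theorem 3. A $\mathsf{Bern}(f(P))$ draw can be made from iid samples of $P$ with $\sup_{\mathcal P}\mathbb P(T\ge t)=O(r(t))$ if and only if $f$ can be estimated from $n$ samples to within $O(r(n))$, with probability at least $15/16$ throughout $\mathcal P$.*

*Proof.* Given the estimates, use Corollary 2 and sum the costs as in the proof of Theorem 3. Given the factory, use Lemma 7 with $\Lambda=\{1\}$. □

For coins and dice, the criteria in [11, 22] are stated through smoothness and polynomial approximation, and they cover larger exponents as well. Below $1/2$, Corollary 3 replaces them with a statistical criterion that applies to every model. Characterizing the tails with exponent at least $1/2$ in general models remains open.
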